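# Bounded Model Checking of Full MITL for Timed Automata: Encoding Size Linear in the Bound and Independent of the Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded model checking (BMC) asks an SMT solver for a lasso-shaped run with a given number of steps. Kindermann, Junttila and Niemelä gave a sound and complete BMC encoding for timed automata over super-dense time and the future fragment $\mathrm{MITL}_{0,\infty}$. The known complete encodings of full MITL spend on the order of $b/(b-a)$ clocks on an operator with interval $[a,b]$, which can be exponential in the length of the formula. We give a sound and complete encoding of full MITL with past over super-dense time, in quantifier-free linear real arithmetic. For a system $\mathcal S$, a formula $\phi$ with $m$ two-sided intervals and a bound $k>m$, it has $O(k(|\mathcal S|+|\phi|+m^2))$ symbols, where a variable or numeral counts as one symbol. The size is thus independent of the time constants, although the bound needed for completeness is not. With punctual intervals the encoding remains sound, and it is complete for traces of bounded variability. We also show that future MITL and $\mathrm{MITL}_{0,\infty}$ are equally expressive over super-dense time.

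## I. Introduction

Requirements on timed systems often bound a reaction time from both sides: a response must come neither too late nor too early. The logic MITL [2] expresses such requirements, and timed automata [1] model the systems. Bounded model checking translates a system, a formula and a bound $k$ into an SMT formula that describes counter-examples with $k$ steps. In this paper we ask how large that formula has to be.

Kindermann, Junttila and Niemelä [3] developed this method for super-dense time, where several discrete steps may happen at one instant. They proved their encoding sound, and complete for large enough bounds. It covers the future operators with one-sided time bounds. It closes loops with clock regions, which involve integer parts and the order of the fractional parts of the clocks.

We extend their theorem to full MITL with past, without paying for the magnitude of the constants. Let $\phi$ have $m$ operators with two-sided intervals, and let these intervals have $d\le m$ distinct left end points. For every $k>d$ we construct a formula of linear real arithmetic of size
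$$O\big(k\,(|\mathcal S|+|\phi|+md)\big).$$
It is sound, and it is satisfiable whenever the product of the system and the formula has a region lasso with at most $k$ steps. For timed automata and MITL it is therefore complete (Theorem 13). As in [3], a step is one interval of a trace on which the encoded subformulas are constant. The size includes the loop condition, and no integer variables, arrays or uninterpreted functions are used.

The construction has three parts.

- Each two-sided operator is reduced to two *delay lines*, which reproduce events after a fixed time.
- Time is extended with infinitesimals, so that every region loop becomes exactly periodic. The loop condition then has linear size, and each delay line becomes one equation between multisets.
- The steps are stored *out of chronological order*. The graph that joins steps related by a delay has small separators, because time shifts commute. A fixed routing network of size linear in $k$ can therefore check the multiset equations.

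Complete SMT-based procedures for full MITL over dense time are due to Bersani, Rossi and San Pietro [4], and were applied to timed automata in [5], [6]. The translation of [4] introduces $2\lceil b/(b-a)\rceil$ auxiliary clocks per operator, for instance 2002 for the interval $[1000,1001]$, and each is copied at every step. The number of clocks also grows with this ratio in the translations to automata [2], [7], [8], including the recent ones for timed words [9], [10]. No polynomial-time translation into symbolic systems with clocks can exist, as MITL satisfiability is EXPSPACE-hard [2] and emptiness of such systems is in PSPACE. Comparing all pairs of steps avoids the clocks but costs $k^2$ constraints. The methods for signal temporal logic [11]–[13] treat a finite time horizon only. We know of no earlier complete encoding of MITL whose size is linear in the bound and independent of the constants.

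Menghi et al. [5] record as open whether $\mathrm{MITL}_{0,\infty}$ is as expressive as MITL under the semantics of [3]. Proposition 3 shows that it is, by adapting the dense-time argument [14], [8]. That translation is exponential, so the main theorem does not use it.

Several of our tools are borrowed. Rewriting MITL into a few primitives with one tester each follows [7], [8]. The embedding into infinitesimals rests on Poincaré's rotation number (see [15]); limit cycles of timed automata were studied by Puri [16]. Checking data movement by reordering is standard in efficient reductions [18]. Our network is a fat-tree [19], and deriving small universal structures from separators follows [20], [21]. Our separators are found by ball growing [22].

## II. Timed Automata

A timed automaton [1] has finitely many locations and real-valued clocks. Its locations carry invariants, and its edges carry guards and sets of clocks to reset. Invariants and guards are conjunctions of comparisons of clocks with natural numbers. A run consists of time elapse steps and instantaneous discrete steps, and several discrete steps may follow one another. Only runs in which time diverges are considered.

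Runs are observed through traces [3]. A *(super-dense) trace* over a set $AP$ of propositions is given by sets $v_0,v_1,\ldots\subseteq AP$ and by *stamps*
$$0=t_0=t_1\le t_2\le\cdots$$
that tend to infinity, with no two consecutive strict inequalities. Its $i$th interval $I_i$ is the open interval $(t_i,t_{i+1})$ if $t_i<t_{i+1}$, and the singleton $[t_i,t_i]$ otherwise. Each state of a run contributes a singleton and each time elapse step an open interval, labelled with the current location.

A *refinement* of a trace splits each open interval into finitely many open intervals, separated by one singleton each, and keeps the labels. The traces of a timed automaton are closed under refinement. A trace has *bounded variability* if the number of distinct stamps in a time window of length one is bounded.

## III. The Logic MITL for Super-Dense Time

### A. Syntax and Semantics

MTL formulas are given by
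$$\phi::=\mathbf{true}\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_I\,\phi\mid\phi\,\mathbf S_I\,\phi,$$
where $p\in AP$ and $I$ is a non-empty interval with end points in $\mathbb N\cup\{\infty\}$. An interval is *two-sided* if it is bounded and its left end point is positive. It is *punctual* if it is $[a,a]$ with $a>0$. MITL forbids punctual intervals. The logic $\mathrm{MITL}_{0,\infty}$ of [3] has no $\mathbf S$ and allows only the intervals written ${<}c$, ${\le}c$, ${\ge}c$ and ${>}c$. Throughout, the size $|\cdot|$ counts symbols, a variable or numeral being one symbol.

The *points* of a trace are the pairs $(i,t)$ with $t\in I_i$, ordered lexicographically by $\prec$. The *time* of $x=(i,t)$ is $\tau(x)=t$, and $p$ holds at $x$ if $p\in v_i$. The temporal operators are strict:

- $l\,\mathbf U_I\,r$ holds at $x$ if $r$ holds at some $y\succ x$ with $\tau(y)-\tau(x)\in I$, and $l$ holds at all points strictly between $x$ and $y$.
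- $l\,\mathbf S_I\,r$ is defined in the same way with $y\prec x$ and $\tau(x)-\tau(y)\in I$.

A trace satisfies $\phi$ if $\phi$ holds at $(0,0)$. Refinement does not change truth values. We write $\mathbf F_Ir=\mathbf{true}\,\mathbf U_I\,r$, $\mathbf P_Ir=\mathbf{true}\,\mathbf S_I\,r$ and $\mathbf G_Ir=\neg\mathbf F_I\neg r$, and we omit the interval $[0,\infty)$.

### B. A Normal Form

We add two atoms. The atom $\mathit{first}$ holds at a point if no earlier point has the same time, and $\mathit{last}$ holds if no later point has. A formula is *flat* if on every trace its truth value depends only on the time. For example, $\mathbf{Now}\,\psi=\psi\vee\mathbf F_{\le0}\psi\vee\mathbf P_{\le0}\psi$ is flat. For a bounded interval $J$ with left end point $0$, let
$$\mathbf N_Jr=\begin{cases}\mathbf{Now}(r\vee\mathbf F_Jr)&\text{if }0\in J,\\ \mathbf{Now}(\mathit{last}\wedge\mathbf F_{J\cup\{0\}}r)&\text{otherwise.}\end{cases}$$
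This flat formula holds at time $t$ iff $r$ holds at some point whose time lies in $t+J$.

**Lemma 1.** Let $\theta=l\,\mathbf U\,r$ and $I^\uparrow=I+[0,\infty)$. The following equivalences hold at all points of all traces.

1. $l\,\mathbf U_I\,r\equiv(l\,\mathbf U_{I^\uparrow}\,r)\wedge\mathbf F_Ir$ for bounded $I$.
2. $l\,\mathbf U_{>c}\,r\equiv\theta\wedge\mathbf G_{\le c}(l\wedge\theta)$.
3. $l\,\mathbf U_{\ge c}\,r\equiv\theta\wedge\mathbf G_{<c}(l\wedge\theta)\wedge\mathbf G_{\le c}(\mathit{first}\Rightarrow r\vee(l\wedge\theta))$ for $c\ge1$.
4. $\mathbf F_{\le0}r\equiv\neg\mathit{last}\wedge((\neg\mathit{last})\,\mathbf U\,r)$.
5. $\mathbf F_{\le c}r\equiv\mathbf F_{<c}r\vee\big((\neg r\wedge(\mathit{first}\Rightarrow\mathbf F_{<c}r))\,\mathbf U\,r\big)$ for $c\ge1$.
6. $\mathbf F_Ir\equiv\mathbf N_Ir$ for $I=(0,c)$ and $I=(0,c]$.
7. $\mathbf F_Ir\equiv\mathbf F_{=a}\mathbf N_{I-a}r$ for two-sided $I$ with left end point $a$.

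So do their mirror images, which exchange $\mathbf U$ with $\mathbf S$, $\mathbf F$ with $\mathbf P$, and $\mathit{first}$ with $\mathit{last}$.

The proofs of this and the later lemmas are in the appendix.

We rewrite $\phi$ with Lemma 1, sharing common subformulas. The remaining temporal operators are $\mathbf U$, $\mathbf S$, $\mathbf F_{<c}$ and $\mathbf P_{<c}$ with $c\ge1$, and $\mathbf F_{=a}$ and $\mathbf P_{=a}$ with $a\ge1$ applied to flat formulas. The subformulas of the result are the *nodes* of $\phi$. For each node $\mathbf F_{=a}g$ we also rewrite $g^a=g\wedge\mathbf P_{\ge a}\mathbf{true}$, regard it as a second operand, and count its subformulas as nodes. There are $O(|\phi|)$ nodes. Each two-sided operator of $\phi$ gives one node of the form $\mathbf F_{=a}g$ or $\mathbf P_{=a}g$, and there are no others of this form.

### C. Trace Refinement and Fineness

A trace is *$\phi$-fine* if every node of $\phi$ has a constant truth value on each interval. This is the notion of [3], applied to the normal form.

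**Lemma 2.** For every MTL formula $\phi$, every trace has a $\phi$-fine refinement. If the trace has bounded variability, the refinement can be chosen to have bounded variability.

### D. Expressiveness of the Fragment

Two-sided intervals can be removed one time unit at a time, at a cost that grows with the constants.

**Proposition 3.** Every MITL formula without $\mathbf S$ is equivalent, at all points of all super-dense traces, to an $\mathrm{MITL}_{0,\infty}$ formula.

## IV. Symbolic Encoding of Timed Traces

### A. Transition Systems with Delay Lines

We use the symbolic transition systems of [3] with two changes. A clock stores the time of its last reset, and a system may have delay lines.

A *transition system* $\mathcal S$ has Boolean variables $Z\supseteq AP\cup\{\mathit{open}\}$, a variable $t$ for the current time, and clocks $X$. A *state* is a valuation of these variables, and primes refer to the next state. Below, $x\in X$, $c\in\mathbb N$, and $\bowtie$ is a comparison. The system further consists of:

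- An initial formula $\mathcal I$ over $Z$ and atoms $t\bowtie x+c$. It has the conjuncts $\neg\mathit{open}$ and $t\ge x$ for each $x$.
- A transition formula $\mathcal T$ over $Z$, $Z'$ and atoms $t'\bowtie t$, $x'=t'$, $x'=x$, $t\bowtie x+c$ and $t'\bowtie x+c$. It has the conjuncts $t'\ge t$, $\mathit{open}\Leftrightarrow t'>t$, $\neg(\mathit{open}\wedge\mathit{open}')$, and $x'=t'\vee x'=x$ for each $x$.
- A set $\mathcal F$ of fairness formulas over $Z$.
- A set of *delay lines* $\langle\mathit{snd},\mathit{rcv},a\rangle$, with $\mathit{snd},\mathit{rcv}\in Z$ and an integer delay $a\ge1$. For each line, $\mathcal T$ has the conjunct $\mathit{snd}\vee\mathit{rcv}\Rightarrow\mathit{open}$.

A subscript $i$ denotes the value of a variable in a state $s_i$, and *step $i$* is the pair $(s_i,s_{i+1})$. A *path* is a sequence of states such that $s_0$ satisfies $\mathcal I$ and all steps satisfy $\mathcal T$. A *run* is an infinite path in which $t_0=0$, $t_i\to\infty$, each fairness formula holds infinitely often, and each line satisfies
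$$\{t_i+a\mid\mathit{snd}_i\}=\{t_i\mid\mathit{rcv}_i\}.$$
The values of $t$ and of $AP$ form the trace of the run. The system is *refinement-admitting* if its traces are closed under refinement.

We write multisets, and differences of multisets, as formal sums of symbols $[u]$. The *content* of a line after $i$ steps of a path is
$$Q_i=\sum_{j<i}\big(\mathit{snd}_j\cdot[t_j+a]-\mathit{rcv}_j\cdot[t_j]\big).$$
Distinct open steps have distinct stamps, and in a run everything received was sent earlier. Hence in a run $Q_i$ is a set. Its elements are times in $[t_i,t_i+a]$ at which the line will receive.

### B. Encoding Timed Automata Traces

A system of [3] with finite-domain non-clock variables becomes a system without lines as follows. Replace each clock value by $t-x$ and the duration by $t'-t$, move the state invariant into $\mathcal T$, and code the finite domains by Booleans. By [3, Sect. IV-B], the traces of any timed automaton are exactly those of a refinement-admitting system of this kind, which has one disjunct for each edge.

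## V. Symbolic Encoding of MTL Formulas

Let $\mathcal S$ have no lines. We extend it to a system $\mathcal S_\phi$ with one Boolean variable per node, and require the variable of $\phi$ to be true initially. In each case below, $o$ is the variable of the node being encoded, and $l,r,g$ are those of its operands. All other new variables are local to the node. We write $\mathrm{ite}$ for if-then-else.

### A. Encoding Propositional Subformulas

Boolean nodes are encoded by their defining equivalences. The variable $\mathit{first}$ is initially true, and we add
$$\mathit{first}'\Leftrightarrow\mathit{open}\vee\mathit{open}',\qquad\mathit{last}\Leftrightarrow\mathit{open}\vee\mathit{open}'.$$

### B. Encoding Temporal Operators

*1) Encoding $l\,\mathbf U\,r$ and $l\,\mathbf S\,r$.* Let $e$ abbreviate $(\neg\mathit{open}\wedge r)\vee(l\wedge o)$. For until we add the fairness formula $\neg o\vee r$ and
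$$o\Leftrightarrow\mathrm{ite}(\mathit{open},\ l\wedge(r\vee e'),\ e').\tag{1}$$
For since, $o$ is initially false and
$$o'\Leftrightarrow\mathrm{ite}(\mathit{open}',\ l'\wedge(r'\vee e),\ e).\tag{2}$$

*2) Encoding $\mathbf P_{<c}r$.* For a literal $u$, take a clock $x$, initially equal to $t$, and a bit $\mathit{seen}$, initially false. Update them by $x'=\mathrm{ite}(u,t',x)$ and $\mathit{seen}'\Leftrightarrow\mathit{seen}\vee u$, and put
$$\mathit{near}(u)=(\mathit{open}\wedge u)\vee(\mathit{seen}\wedge t<x+c).$$
This says that *some* point of the current interval satisfies $\mathbf P_{<c}u$. The constraints are
$$o\Leftrightarrow\mathit{near}(r),\qquad o\wedge\neg r\Rightarrow t'\le x+c.\tag{3}$$

*3) Encoding $\mathbf F_{<c}r$.* The intervals where $o$ is false are checked by
$$r\Rightarrow\neg\mathit{near}(\neg o).\tag{4}$$
For the others we track the oldest unanswered obligation, as in [3]. We use a clock $y$, initially equal to $t$, and bits $\mathit{wait}$ and $\mathit{closed}$, initially false:
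$$\begin{aligned}\mathit{wait}'&\Leftrightarrow(\mathit{wait}\wedge\neg r)\vee(o\wedge\neg(\mathit{open}\wedge r)),\\ y'&=\mathrm{ite}(\neg r\wedge(\mathit{wait}\vee o),\ y,\ t'),\\ \mathit{closed}'&\Leftrightarrow\mathrm{ite}(\mathit{wait}\wedge\neg r,\ \mathit{closed},\ \neg\mathit{open}).\end{aligned}\tag{5}$$
The deadline is enforced by
$$\mathit{wait}\Rightarrow t<y+c\vee(\neg\mathit{closed}\wedge t\le y+c).\tag{6}$$

*4) Encoding $\mathbf P_{=a}g$ and $\mathbf F_{=a}g$.* We make $o$ flat by $\neg\mathit{last}\Rightarrow(o\Leftrightarrow o')$. For a variable $u$, let the bits $\bar u$ and $\hat u$ hold its values on the previous interval and on the previous open interval. Both are initially false, $\bar u'\Leftrightarrow u$, and $\hat u'\Leftrightarrow\mathrm{ite}(\mathit{open},u,\hat u)$. To say that $v$ is $u$ delayed by $a$, we use two lines with delay $a$:
$$\begin{aligned}\mathit{snd}^1&\Leftrightarrow\mathit{open}\wedge(\hat u\ne\bar u),&\mathit{rcv}^1&\Leftrightarrow\mathit{open}\wedge(\hat v\ne\bar v),\\ \mathit{snd}^2&\Leftrightarrow\mathit{open}\wedge(\bar u\ne u),&\mathit{rcv}^2&\Leftrightarrow\mathit{open}\wedge(\bar v\ne v).\end{aligned}\tag{7}$$
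For $\mathbf P_{=a}g$ we take $(u,v)=(g,o)$, and for $\mathbf F_{=a}g$ we take $(u,v)=(o,g^a)$.

### C. Soundness and Completeness of the Encodings

The system $\mathcal S_\phi$ has size $O(|\mathcal S|+|\phi|)$ and two lines per two-sided operator.

**Lemma 4.** Let $\phi$ be an MTL formula.

1. Every run of $\mathcal S_\phi$ restricts to a run of $\mathcal S$ whose trace satisfies $\phi$.
2. Every run of $\mathcal S$ whose trace is $\phi$-fine and satisfies $\phi$ extends to a run of $\mathcal S_\phi$.
3. In a run of $\mathcal S_\phi$, a line of an operator with end points $a<b$ never contains more than $2\lfloor a/(b-a)\rfloor+4$ elements.

## VI. Bounded Model Checking

In Subsections A–D, $\mathcal S$ is any transition system, possibly with lines.

### A. Lassos

We interpret states over $\mathbb R$ and over a second ordered time domain with an operation $+1$, introduced in Subsection B. An *automorphism* of a time domain is an increasing bijection that commutes with $+1$. It acts on formal sums term by term.

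Let $M_x$ be the largest constant in an atom with the clock $x$. The clock is *stale* in a state if $t>x+M_x$. For an automorphism $g$, write $s\sim_g\tilde s$ if

- the two states agree on $Z$,
- $\tilde t=g(t)$, and
- every clock satisfies $\tilde x=g(x)$ or is stale in both states.

**Lemma 5.** If $s\sim_g\tilde s$ and $(s,s')$ satisfies $\mathcal T$, then there is a state $\tilde s'$ such that $(\tilde s,\tilde s')$ satisfies $\mathcal T$ and $s'\sim_g\tilde s'$. If the first step adds $q$ to the content of a line, the second adds $g(q)$.

For an automorphism $f$, an *$f$-lasso of length $k$* is a path $s_0,\ldots,s_k$ with an index $\ell<k$ such that

- $s_\ell\sim_fs_k$,
- $Q_k=f(Q_\ell)$ for every line, and
- each fairness formula holds in some $s_i$ with $\ell\le i<k$.

A *region lasso* is an $f$-lasso over $\mathbb R$ with $f(u)>u$ for all $u$.

This generalizes the loops of [3]. Suppose there are no lines and $s_\ell,s_k$ lie in the same clock region. Mapping $t$ and the non-stale clocks of $s_\ell$ to those of $s_k$, extending periodically and interpolating linearly gives an automorphism $f$. Suppose also that time passes in the loop and each non-stale clock is reset in it, which is the usual non-Zeno condition. Then all these values strictly increase, so $f(u)>u$ everywhere.

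**Lemma 6.** Suppose $\mathcal S$ has a run in which the content of each line has bounded size, and let $\kappa$ be the sum of these bounds. Let $M\ge1$ bound all constants and delays, and let $W=|X|+\kappa+2$. Then $\mathcal S$ has a region lasso of length at most $(2|\mathcal F|+3)\,2^{|Z|+1}(4MW)^W$.

### B. Closing the Loop in Linear Arithmetic

The map $f$ of a region lasso is an unknown function, and over $\mathbb R$ it cannot always be taken to be a translation. We therefore pass to the lexicographically ordered domain
$$\mathbb T=\mathbb R\times\mathbb R\times\{-1,0,1\}\times\mathbb R,$$
where $+1$ acts on the first coordinate. For real $T>0$, the map
$$f_T(u_1,u_2,u_3,u_4)=(u_1+T,\ u_2,\ u_3,\ u_4+u_3)$$
is an automorphism of $\mathbb T$. A *linear lasso* is an $f_T$-lasso over $\mathbb T$ for some $T>0$. With four real variables per element of $\mathbb T$, both $u\bowtie v+c$ and $u=f_T(v)$ are linear formulas of constant size, even when $T$ is a variable.

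**Example 1.** A timed automaton can require $p$ at every integer time and one $q$ between consecutive $p$'s, with successive $q$'s less than one time unit apart (cf. [1]). No such real trace is eventually periodic. In $\mathbb T$, put the $i$th $p$ at $(i,0,0,0)$ and the $i$th $q$ at $(i+\frac12,0,-1,-i)$. The constraints hold, and $f_1$ maps each event to the next one of its kind.

The next two lemmas show that this works in general.

**Lemma 7.** Let $f$ be an automorphism of $\mathbb R$ with $f(u)>u$ for all $u$. There are $T>0$ and a strictly increasing map $\iota:\mathbb R\to\mathbb T$ with $\iota(u+1)=\iota(u)+1$ and $\iota(f(u))=f_T(\iota(u))$. Consequently, every region lasso yields a linear lasso of the same length.

**Lemma 8.** If $\mathcal S$ has a linear lasso of length $k$, then it has linear lassos of all greater lengths, and it has a run over $\mathbb R$.

### C. Arranging the Steps

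A *cell* of width $w$ is a tuple of $w$ variables together with a presence bit. A list of cells denotes the multiset of the values of its present cells.

**Lemma 9.** Take two lists of at most $P\ge2$ cells of width $w$. There is a formula of size $O(wP\log P)$ that holds for some values of its auxiliary variables iff the lists denote the same multiset.

Applying this to a whole lasso would cost a factor $\log k$. We avoid the factor by storing the steps so that most sends are close to their receives.

Let $\Omega$ be a linear order, and let $g_1,\ldots,g_n$ be commuting increasing bijections of $\Omega$, where $n\ge1$. Let $V\subseteq\Omega$ be a finite set, cut into *segments* of $n$ consecutive elements each. Two elements of $V$ are *linked* if they lie in successive segments, or if one is the image of the other under some $g_i$.

**Lemma 10.** Let $q\ge2$ be an integer and $U$ a union of segments. Then $U$ can be partitioned into *clusters*, each a union of at most $q^{19n}$ segments, so that at most $11|U|/q$ elements of $U$ are linked to an element of another cluster.

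These bounds depend on the number of maps but not on the maps themselves. This is why the time constants will not affect the size of the encoding.

Put $\mu_j=2^{20nj}$. Take a row of $N$ *slots*, where $N$ is a multiple of $\mu_h$ for some $h\ge0$. For $0\le j\le h$, cut the row into *blocks of level $j$*, each of $\mu_j$ consecutive slots. The whole row is the *root*, a block of level $h+1$. The *children* of a block are the blocks of the next lower level inside it.

**Lemma 11.** If $V$ has $N$ segments, they can be placed one per slot so that the following holds for $1\le j\le h$. In every block of level $j$, at most a fraction $30\cdot2^{-j}$ of the elements are linked to an element outside the block.

### D. The Encoding

Let the lines of $\mathcal S$ have $d$ distinct delays, let $n=d+1$, and let $k\ge n$. Take the largest $h$ with $\mu_h\le\lceil k/n\rceil$. Let $N$ be the least multiple of $\mu_h$ that is at least $\lceil k/n\rceil$, and put $K=nN$. Then $k\le K<4k$ and $N\le\mu_{h+1}$.

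Each of the $N$ slots has variables for $n+1$ states over $\mathbb T$, which form $n$ steps. It also has a real variable $\mathit{idx}$, and its steps have the *indices* $\mathit{idx},\ldots,\mathit{idx}+n-1$. Thus the solver chooses which part of the lasso each slot holds. There are further variables for two states $s_{\rm ini},s_{\rm fin}$ and two reals $\ell,T$. The formula $[\![\mathcal S,k]\!]$ states:

**(a)** $T>0$, $s_{\rm ini}$ satisfies $\mathcal I$, and every step satisfies $\mathcal T$.

**(b)** Some step has index $\ell$ and starts in a state $s$ with $s\sim_{f_T}s_{\rm fin}$.

**(c)** Each fairness formula holds at the start of some step with index at least $\ell$.

**(d)** The slots fit together:
$$\sum_{\text{slots}}\big([\mathit{idx}+n,\text{last state}]-[\mathit{idx},\text{first state}]\big)=[K,s_{\rm fin}]-[0,s_{\rm ini}].$$

**(e)** For each line,
$$\sum_{\text{steps}}\big(\mathit{snd}\cdot[t+a]-\mathit{rcv}\cdot[t]\big)-\sum_{\text{steps of index}<\ell}\big(\mathit{snd}\cdot[f_T(t)+a]-\mathit{rcv}\cdot[f_T(t)]\big)=0.$$

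Conditions (a)–(c) are written out directly. Each equation in (d) and (e) has the form
$$\sum_{\text{slots }H}(A_H-B_H)=A_{\rm root}-B_{\rm root}$$
for lists of cells. A slot has $\gamma$ cells in each list, where $\gamma=1$ in (d) and $\gamma=2n$ in (e). The lists of the root have at most one cell.

To encode such an equation, we give every block $H$ of level $1\le j\le h$ two fresh lists $A_H,B_H$ of $31\cdot2^{-j}\mu_j\gamma$ cells. For every block $H$ of positive level, including the root, we use Lemma 9 to require
$$A_H+\sum_{H'\text{ child of }H}B_{H'}=B_H+\sum_{H'\text{ child of }H}A_{H'}.\tag{8}$$
Intuitively, a block cancels the terms that it can and passes the rest to its parent.

**Lemma 12.** The formula $[\![\mathcal S,k]\!]$ is satisfiable iff $\mathcal S$ has a linear lasso of length $K$. If $\mathcal S$ has $\lambda$ lines, the formula has size $O(k(|\mathcal S|+\lambda d))$.

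### E. The Main Theorem

**Theorem 13.** Let $\mathcal S$ be a transition system without lines, for instance that of a timed automaton. Let $\phi$ be an MTL formula with $m$ two-sided operators, whose intervals have $d$ distinct left end points. For $k>d$, the formula $[\![\mathcal S_\phi,k]\!]$ is a quantifier-free formula of linear real arithmetic of size
$$O\big(k\,(|\mathcal S|+|\phi|+md)\big),$$
with an absolute implied constant. It is computable in time polynomial in $k$ and the binary length of $\mathcal S$ and $\phi$. Moreover:

1. If it is satisfiable, then some trace of $\mathcal S$ satisfies $\phi$.
2. It is satisfiable whenever $\mathcal S_\phi$ has a region lasso of length at most $k$.
3. Suppose $\mathcal S$ is refinement-admitting, $\phi$ is in MITL, and some trace of $\mathcal S$ satisfies $\phi$. Then it is satisfiable for all $k$ above a threshold $2^{O(W_\phi\log(MW_\phi))}$. Here $M\ge1$ bounds the constants of $\mathcal S$ and $\phi$, and $W_\phi=|\mathcal S|+|\phi|+\sum a/(b-a)$, summed over the end points of the two-sided operators.
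4. Suppose $\mathcal S$ is refinement-admitting and has a trace of bounded variability that satisfies $\phi$. Then it is satisfiable for all sufficiently large $k$, even if $\phi$ has punctual intervals.

*Proof.* The system $\mathcal S_\phi$ has size $O(|\mathcal S|+|\phi|)$ and at most $2m$ lines, with $d$ distinct delays. Lemma 12 gives the size, and the construction is explicit. Claim 1 follows from Lemmas 12, 8 and 4(1).

For claim 2, Lemma 7 gives a linear lasso of length at most $k$. Lemma 8 gives one of length $K$, and Lemma 12 applies.

For claims 3 and 4, refine the given trace by Lemma 2. The refinement is a trace of $\mathcal S$, so Lemma 4(2) gives a run of $\mathcal S_\phi$. In claim 3 its line contents are bounded by Lemma 4(3). In claim 4 they are bounded because each is a set of stamps in a window of length $a$. Now apply Lemma 6 and claim 2. ∎

To search for violations of a property, one applies the theorem to its negation. For $\mathrm{MITL}_{0,\infty}$ we have $m=0$, and the whole encoding, including the loop condition, has size $O(k(|\mathcal S|+|\phi|))$.

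## VII. Conclusions

Full MITL with past has a sound and complete BMC encoding for timed automata over super-dense time whose size is linear in the bound and independent of the time constants. The result is asymptotic, and we have not implemented it. Our constants are large: unless $k$ exceeds roughly $2^{20(d+1)}$, the hierarchy reduces to one network per equation. The completeness threshold that we prove is doubly exponential in the input length in the worst case. We do not know whether the term $md$ can be removed.

## Appendix

### A. Proof of Lemma 1

Evaluate at a point $x$ of time $t$. Every non-negative time is the time of at least one point and of only finitely many.

*Item 1.* The forward direction is clear. Conversely, let $y$ and $y'$ witness the two conjuncts. If $y\preceq y'$, then $\tau(y)-t$ lies in $I^\uparrow$ and is at most an element of $I$, so it lies in $I$. Otherwise $y'$ witnesses the left side.

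*Item 2.* If $w$ witnesses the left side, then $\theta$ holds at $x$, and $l\wedge\theta$ holds strictly between $x$ and $w$. This gives the right side. Conversely, let $y\succeq x$ be the last point of time $t+c$. Then $l$ holds at all $z$ with $x\prec z\preceq y$, and $\theta$ holds at $y$. A witness of $\theta$ at $y$ has time greater than $t+c$.

*Item 3.* Let $y$ be the first point of time $t+c$. A witness $w$ of the left side satisfies $w\succeq y$. Every point of time less than $t+c$ precedes $y$, and every $\mathit{first}$ point of time at most $t+c$ is $\preceq y$. The right side follows. Conversely, the right side gives $l$ strictly between $x$ and $y$, and $r\vee(l\wedge\theta)$ at $y$.

*Item 4.* A point $y\succ x$ has time $t$ iff neither $x$ nor any point between $x$ and $y$ satisfies $\mathit{last}$.

*Item 5.* Suppose $\mathbf F_{\le c}r$ holds and $\mathbf F_{<c}r$ does not. Then there is an earliest $r$-point $y\succ x$, and its time is $t+c$. Each $\mathit{first}$ point between $x$ and $y$ has time greater than $t$, so it satisfies $\mathbf F_{<c}r$. Thus $y$ witnesses the until. Conversely, a witness $y$ of the until is the earliest $r$-point after $x$. If $\tau(y)>t+c$, the first point of time $\tau(y)-c$ lies between $x$ and $y$ and violates $\mathbf F_{<c}r$, a contradiction.

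*Items 6 and 7.* As $0\notin I$, both sides say that $r$ holds at a point whose time lies in $t+I$.

The same arguments prove the mirror images, except where they would refer to a negative time. This happens in items 2 and 3 for $t<c$, and in item 7 for $t<a$. In those cases both sides are false; for items 2 and 3, note that $l\,\mathbf S\,r$ fails at $(0,0)$. ∎

### B. Proof of Lemma 2

Treat the nodes bottom-up. Suppose the operands of a node are constant on the intervals, and let $E$ be the set of stamps.

Atoms and Boolean nodes are then constant on the intervals. On an open interval, $l\,\mathbf U\,r$ holds iff $l$ holds there and either $r$ holds there or a witness lies in a later interval. This does not depend on the point, and $\mathbf S$ is symmetric.

On an open interval where $r$ holds, $\mathbf F_{<c}r$ is true. On any other open interval it holds at time $u$ iff there is a next $r$-interval and its left end point $e\in E$ satisfies $u>e-c$. So inside open intervals it changes only at times in $E-c$. Likewise $\mathbf P_{<c}r$, $\mathbf F_{=a}g$ and $\mathbf P_{=a}g$ change there only at times in $E+c$, $E-a$ and $E+a$, respectively.

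It therefore suffices to add the non-negative part of one translate of $E$ per node. This preserves local finiteness and bounded variability. ∎

### C. Proof of Proposition 3

In $\mathrm{MITL}_{0,\infty}$ we can define $\mathit{last}$ as $\neg\mathbf F_{\le0}\mathbf{true}$. The formula
$$\mathbf L\psi=(\mathit{last}\wedge\psi)\vee\mathbf F_{\le0}(\mathit{last}\wedge\psi)$$
evaluates $\psi$ at the last point of the current time. Hence $\mathbf F_{(0,c)}r\equiv\mathbf L\mathbf F_{<c}r$ and $\mathbf F_{(0,c]}r\equiv\mathbf L\mathbf F_{\le c}r$. By Lemma 1(1), it remains to express $\mathbf F_Ir$ for two-sided, non-punctual $I$.

Let $J$ be a bounded interval of length at least one with $0\notin J$, and let $g=\mathbf F_Jr$, which is flat. We claim that
$$\mathbf F_{J+1}r\equiv\mathbf G_{(0,1]}g\vee\mathbf F_{(0,1)}\mathbf G_{(0,1)}g\vee\mathbf F_{(0,1]}(g\wedge\mathbf G_{(0,1)}g).\tag{9}$$
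At time $t$, the left side says that $g$ holds at $t+1$, and each disjunct implies this. Conversely, the truth set of $g$ is the non-negative part of a union of intervals of length at least one. If it contains $t+1$, it therefore contains some $(u,u+1)$ with $t\le u\le t+1$. The cases $u=t$, $t<u<t+1$ and $u=t+1$ give the three disjuncts.

Iterating (9) handles all left-open intervals. It reduces the left-closed ones to intervals $I$ with minimum $1$, and these contain $[1,2)$. For such $I$,
$$\mathbf F_Ir\equiv\mathbf F_{I\setminus\{1\}}r\vee\mathbf L\big((\mathbf F_{<1}r)\,\mathbf U_{\ge1}\,r\big).$$
Indeed, an $r$-point of time $t+1$ witnesses the until at the last point of time $t$. Conversely, a witness of that until either has time $t+1$ or is preceded by a point of time $t+1$ that satisfies $\mathbf F_{<1}r$. In both cases $r$ holds at a time in $[t+1,t+2)$. ∎

### D. Proof of Lemma 4

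Fix a run of $\mathcal S$. Call a sequence $(o_i)$ *exact* for a node if, for all $i$, the node has the truth value $o_i$ at every point of $I_i$. Assume the variables of the operands are exact. We show that the constraints of the node hold, for some values of its local variables, iff $(o_i)$ is exact. Claims 1 and 2 then follow by induction over the nodes. The propositional cases are immediate.

*Until and since.* As shown in Appendix B, an exact sequence exists. For that sequence, $e_i$ says that some $r$-point $y$ lies in $I_i$ or later, and $l$ holds at all points of $I_i,I_{i+1},\ldots$ that precede $y$. Hence (1) holds. The fairness condition holds too, since $r$ recurs if $o$ is eventually always true.

Conversely, (1) makes $o_i$ a monotone function of $o_{i+1}$. Suppose a solution differs from the exact sequence at $i$. Then this function is the identity at $i$ and, inductively, at all later indices. So from $i$ on the two sequences are constant, with opposite values. Moreover $r_j$ is false for $j>i$: on a singleton it would make $o_{j-1}$ independent of $o_j$, and on an open interval it would make $o_j$ independent of $o_{j+1}$. Thus the exact sequence is eventually false. The solution is then eventually true and violates fairness.

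The exact sequence for since satisfies (2) by the mirrored argument. Together with the initial value, (2) has only one solution.

*The operator $\mathbf P_{<c}$.* The bit $\mathit{seen}_i$ says that $u$ held on an interval before $I_i$. In that case $x_i$ is the right end point of the latest such interval. So $\mathit{near}(u)$ has the stated meaning.

The first constraint of (3) thus says that $o$ holds iff some point of the interval satisfies the node. On singletons, and on open intervals with $r$, all points then satisfy it and the second constraint is automatic. On an open interval without $r$, all points then satisfy it iff $t'\le x+c$.

*The operator $\mathbf F_{<c}$.* Constraint (4) says that no $r$-point comes after a $\neg o$-point at a distance less than $c$. That is, the node is false wherever $o$ is false.

Call a point *waiting at $i$* if it lies in an interval before $I_i$ on which $o$ is true, and no later point before $I_i$ satisfies $r$. The points waiting at $i+1$ are those waiting at $i$, provided $r_i$ is false, together with those of $I_i$, provided $o_i\wedge\neg(\mathit{open}_i\wedge r_i)$. By induction, (5) therefore gives:

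- $\mathit{wait}_i$ holds iff some point is waiting at $i$.
- If so, $y_i$ is the infimum of the times of these points, and $\mathit{closed}_i$ says that it is attained.
- If not, $y_i=t_i$.

Hence (6) says that every point waiting at $i$ has time greater than $t_i-c$. This is necessary for exactness, because a witness for such a point has time at least $t_i$.

It is also sufficient. Take a point $z$ of $I_j$ with $o_j$ true. If $I_j$ is open and $r_j$ holds, then $z$ satisfies the node. Otherwise $z$ is waiting up to and including the least $i>j$ with $r_i$, which exists because time diverges. Then $t_i-\tau(z)<c$. As $I_i$ has points at, or arbitrarily close to, time $t_i$, the point $z$ satisfies the node.

*The operators $\mathbf P_{=a}$ and $\mathbf F_{=a}$.* Exact values are flat, and flatness of $o$ is enforced. So $u$ and $v$ in (7) are piecewise constant functions of time. Extend them by false to negative times.

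Every stamp is the left end point of exactly one open interval $I_i$. There, $\hat u$, $\bar u$ and $u$ are the values just before $t_i$, at $t_i$ and just after $t_i$. The two lines therefore say that the left jumps and the right jumps of $v$ are those of $u$, shifted by $a$. A function of this kind is determined by its two sets of jumps. So the lines are satisfied iff $v(t+a)=u(t)$ for all real $t$. For $(u,v)=(g,o)$ this is exactness for $\mathbf P_{=a}g$. For $(u,v)=(o,g^a)$ it is exactness for $\mathbf F_{=a}g$, since $g^a$ is false before time $a$ and agrees with $g$ from then on.

*Claim 3.* The set of times at which $v$ holds is the intersection of $[a,\infty)$ with a union of intervals of length $b-a$. So each of its connected components, except possibly the first, has length at least $b-a$. Every element of $Q_i$ lies in $[t_i,t_i+a]$ and is an end point of a component. Of the components with an end point in this window, all but the first and the last lie inside it. There are thus at most $\lfloor a/(b-a)\rfloor+2$ of them. ∎

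### E. Proof of Lemma 5

Give $\tilde s'$ the Boolean values of $s'$ and put $\tilde t'=g(t')$. For each clock, put $\tilde x'=\tilde t'$ if $x'=t'$, and $\tilde x'=\tilde x$ otherwise.

The atoms $t'\bowtie t$ are preserved, and every other arithmetic atom mentions exactly one clock $x$. If $\tilde x=g(x)$, then also $\tilde x'=g(x')$, and all atoms with $x$ are preserved.

Otherwise $x$ is stale in both states. Then in both steps $t$ and $t'$ exceed $x+c$ for all $c\le M_x$. Exactly one of $x'=t'$ and $x'=x$ holds, the same one in both steps. Afterwards either $\tilde x'=g(x')$, or the clock is still stale in both states.

The claim on lines holds because $\tilde t=g(t)$ and $g$ commutes with $+a$. ∎

### F. Proof of Lemma 6

As in [23], add a clock $y$, initially equal to $t$, and a bit $\mathit{tick}$, with $\mathit{tick}\Leftrightarrow t'\ge y+1$ and $y'=\mathrm{ite}(\mathit{tick},t',y)$. The given run extends to these variables, and it ticks infinitely often.

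A *configuration* is a state together with the line contents. Call $(s,Q)$ and $(\tilde s,\tilde Q)$ equivalent if some automorphism $g$ of $\mathbb R$ satisfies $s\sim_g\tilde s$, and $\tilde Q=g(Q)$ for all lines. This is an equivalence relation.

For a configuration of the run, list the clocks and then the sorted content of each line, padded to its bound. This gives $W-1$ entries. Record the Boolean values, and which entries are stale or padding. For every other entry $u$, record $\lfloor u-t\rfloor\in[-M,M]$ and the rank of the fractional part of $u-t$ in the set consisting of $0$ and all these fractional parts.

If two configurations have the same record, then matching $t$ and the remaining entries, with all their integer translates, is well defined and increasing. Linear interpolation extends this matching to an automorphism. So the run meets at most $G=2^{|Z|+1}(4MW)^W$ classes.

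Form the graph on these classes whose edges are the steps of the run. The classes visited infinitely often are mutually reachable. Among them is a class with $\mathit{tick}$ and, for each fairness formula, a class that satisfies it. Take a walk of length at most $G$ from the initial class to the $\mathit{tick}$ class. Then traverse twice a non-empty closed walk of length at most $(|\mathcal F|+1)G$ through the fairness classes.

By Lemma 5, this walk is realized by a path from $s_0$. Let $\ell$ be the index at which the first traversal starts, and $k$ the final index. The configurations at $\ell$ and $k$ are equivalent under some $f$. Two ticks occur between them, so $f(t_\ell)=t_k\ge t_\ell+1$. Hence $f(u)>u$ on $[t_\ell,t_\ell+1)$, and by periodicity everywhere. Dropping $y$ and $\mathit{tick}$ leaves the required lasso. ∎

### G. Proof of Lemma 7

*The rotation number.* For $i\ge1$, let $\alpha_i$ and $\beta_i$ be the minimum and maximum of the continuous periodic function $f^i(u)-u$. As $f^i$ is increasing and commutes with $+1$, we have $\beta_i-\alpha_i\le1$. Also $j\alpha_i\le\alpha_{ij}\le\beta_{ij}\le i\beta_j$. So $T=\sup_i\alpha_i/i$ satisfies $\alpha_i\le iT\le\beta_i$, and $T\ge\alpha_1>0$. Thus
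$$|f^i(u)-u-iT|\le1$$
for all $u$ and $i\ge0$. Substituting $f^{-i}(u)$ for $u$ extends this to all $i\in\mathbb Z$.

The function $\eta(u)=\sup_{i\in\mathbb Z}(f^i(u)-iT)$ is therefore finite and non-decreasing. Let $\mathbb Z^2$ act on $\mathbb R$ by $(i,j)\cdot u=f^i(u)+j$. Then
$$\eta((i,j)\cdot u)=\eta(u)+iT+j.$$

*Pieces.* The group $\Gamma=\{(i,j)\mid iT+j=0\}$ has a single generator $(i_0,j_0)$, which is $(0,0)$ or has $i_0\ge1$. Let $g(u)=(i_0,j_0)\cdot u$. A *piece* is a fixed point of $g$, or a maximal open interval without fixed points of $g$. The pieces partition $\mathbb R$, and $g$ maps each onto itself. In an open piece, every $g$-orbit approaches both ends. As $\eta$ is monotone and $g$-invariant, it is constant on each piece.

For each piece $C$, choose a point $\rho_C\in C$, and let $\sigma_C\in\{-1,0,1\}$ be the sign of $g(u)-u$ on $C$. Choose a strictly increasing $e_C:C\to\mathbb R$ with
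$$e_C(g(u))=e_C(u)+i_0\sigma_C.\tag{10}$$
On a fixed point take $e_C=0$. On an open piece, interpolate linearly between the values $0$ at $\rho_C$ and $i_0\sigma_C$ at $g(\rho_C)$, and extend by (10).

*The embedding.* Choose a representative of each coset of $\mathbb ZT+\mathbb Z$ in $\mathbb R$. Call a piece *basic* if its $\eta$-value is a representative. Every real number has the form $(i,j)\cdot u$ with $u$ in a basic piece $C$. Define
$$\iota((i,j)\cdot u)=\big(\eta(u)+iT+j,\ \rho_C,\ \sigma_C,\ e_C(u)+i\sigma_C\big).$$
Two such representations of one number differ by an element of $\Gamma$. They therefore use the same piece and, by (10), give the same value. The two required identities hold by construction.

Let $v<v'$. If $\eta(v)<\eta(v')$, the first coordinate gives $\iota(v)<\iota(v')$. Otherwise we can write $v=(i,j)\cdot u$ and $v'=(i,j)\cdot u'$ with the same $(i,j)$ and with $u<u'$ in basic pieces. If the pieces differ, the second coordinate gives the inequality. If they agree, the fourth does.

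Finally, apply $\iota$ to all times and clock values of a region lasso. This preserves all atoms and staleness, and it turns the conditions on $f$ into those on $f_T$. ∎

### H. Proof of Lemma 8

Let $L=k-\ell$ and $f=f_T$. Applying Lemma 5 repeatedly extends the lasso to an infinite path with $s_i\sim_fs_{i+L}$ and $Q_{i+L}=f(Q_i)$ for all $i\ge\ell$. Its Boolean values are periodic from $\ell$ on. So its prefix of length $k+j$, with loop index $\ell+j$, is a linear lasso, and every fairness formula holds infinitely often.

As $T>0$, the first coordinate of $t_i$ tends to infinity. Also, any given $u\in\mathbb T$ has coefficient zero in $Q_{\ell+jL}=f^j(Q_\ell)$ for all large $j$. Hence each line receives at $u$ iff it sends at $u-a$.

Let $Y\subseteq\mathbb T$ be the countable set of all times and clock values on the path and their integer translates. Each element of $Y$ is uniquely $v+j$ with $j\in\mathbb Z$ and $v\in Y\cap[t_0,t_0+1)$. The countable order $Y\cap[t_0,t_0+1)$ embeds into the real interval $[0,1)$ with $t_0\mapsto0$. Extend this embedding to $Y$ so that it commutes with $+1$. It preserves all atoms, the line conditions and the divergence of time, so it maps the path to a run. ∎

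### I. Proof of Lemma 9

Pad both lists with absent cells so that their common length $P$ is a power of two. There is an explicit network of $O(P\log P)$ switches, each passing or exchanging its two inputs, whose settings realize all permutations of $P$ inputs [17]. Introduce a cell for each wire and a Boolean variable for each switch, and feed in the first list. Require each output to have the presence bit of the corresponding cell of the second list and, if present, its value. ∎

### J. Proof of Lemma 10

It suffices to find, in any non-empty $U$, a non-empty union $C$ of at most $q^{19n}$ segments such that at most $11|C|/q$ elements are ends of links between $C$ and $U\setminus C$. We then remove $C$ and repeat. Both ends of a link between two clusters are counted when the first of the two is removed.

Let $R=10nq^2$, and let $\beta$ be the number of $z\in\mathbb Z^n$ with $\|z\|_1\le R$. Then
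$$\beta\le2^n\binom{R+n}{n}\le\big(2\mathrm e(10q^2+1)\big)^n\le(64q^2)^n\le q^{8n},$$
and
$$(1+1/q)^{R/2}\ge2^{5nq}\ge(256q^2)^n>2\beta.\tag{11}$$
Put $p=q\beta n$. If $U$ has fewer than $p$ segments, take $C=U$.

*Choosing a seed.* Otherwise, group the segments of $U$ in order into batches of $p$, ignoring a remainder. There are at least $|U|/(2pn)$ batches, and their convex hulls $J\subseteq\Omega$ are disjoint. Write $g^z=g_1^{z_1}\cdots g_n^{z_n}$ and
$$A_\rho(J)=U\cap\bigcup_{\|z\|_1\le\rho}g^z(J).$$
For fixed $z$ the sets $g^z(J)$ are disjoint, so $\sum_J|A_R(J)|\le\beta|U|$. Fix a $J$ with $|A_R(J)|\le2\beta pn$, and write $A_\rho=A_\rho(J)$.

*Growing it.* We have $|A_0|=pn$. By (11), there is an odd $\rho<R$ with
$$|A_{\rho+1}|\le(1+1/q)\,|A_{\rho-1}|.$$
Let $C$ be the union of the segments that meet $A_\rho$. The maps $g^z$ are increasing bijections, so $A_\rho$ is a union of at most $\beta$ convex subsets of $U$, and so is $C$. A convex subset meets at most two segments without containing them. Hence $|C\setminus A_\rho|\le2\beta n$, and the number of segments in $C$ is at most
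$$2\beta p+2\beta\le4nq\beta^2\le q^{19n}.$$

*Counting ends.* The links between $C$ and $U\setminus C$ are of three kinds.

1. Links between successive segments. They involve at most $2\beta$ pairs of segments, so they have at most $4\beta n$ ends.
2. Links given by some $g_i$ whose end in $C$ lies outside $A_\rho$. Each element has at most $2n$ links given by the maps, so these have at most $2\beta n(2n+1)$ ends.
3. Links given by some $g_i$ whose end in $C$ lies in $A_\rho$. As the maps commute, the other end lies in $A_{\rho+1}$. That end is not in $A_\rho$, so the first end is not in $A_{\rho-1}$. Both ends therefore lie in $A_{\rho+1}\setminus A_{\rho-1}$, which has at most $|C|/q$ elements.

The first two kinds have at most $10\beta n^2=10pn/q\le10|C|/q$ ends in total. ∎

### K. Proof of Lemma 11

Call an element of a block *exposed* if it is linked to an element outside the block. The root has no exposed elements. We distribute the segments from the root downwards.

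Let $1\le j\le h$ and $q=2^j$. Suppose the set $U$ of elements of a block of level $j+1$ has been chosen, with a fraction at most $15/q$ exposed. Apply Lemma 10 to $U$. Each cluster has at most $s=nq^{19n}=n\mu_j/q$ elements. Mark the exposed elements of $U$ and the elements linked to another cluster. The fraction $\alpha$ of marked elements is at most $26/q$.

The *excess* of a cluster is its number of marked elements minus $\alpha$ times its size. The excesses lie in $[-s,s]$ and sum to zero. Order the clusters so that all partial sums lie in $[-s,s]$: choose a cluster of non-positive excess when the current sum is non-negative, and one of positive excess otherwise. List the segments cluster by cluster, and cut the list into blocks of $\mu_j$ segments.

Each block consists of consecutive whole clusters and parts of at most two others. The whole clusters have total excess at most $2s$, so they contain at most $\alpha n\mu_j+2s$ marked elements. Their unmarked elements are not exposed. The two parts contain at most $2s$ elements. So the exposed fraction of the block is at most $\alpha+4/q\le30/q$.

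Inside a block of level $1$, or inside the root if $h=0$, place the segments arbitrarily. ∎

### L. Proof of Lemma 12

*From a solution to a lasso.* Summing (8) over all blocks of positive level gives (d) and (e). Let $\nu(u)$ be the number of slots with $\mathit{idx}=u$. By (d), the difference $\nu(u)-\nu(u-n)$ is $1$ for $u=0$, is $-1$ for $u=K$, and is $0$ for all other real $u$. As $\nu$ has finite support, it is $1$ on $\{0,n,\ldots,K-n\}$ and $0$ elsewhere.

Comparing the states in (d) now shows that the slots, sorted by $\mathit{idx}$, form a sequence of $K$ steps from $s_{\rm ini}$ to $s_{\rm fin}$. Equation (e) says that $Q_K=f_T(Q_\ell)$. With (a)–(c), this sequence is a linear lasso.

*From a lasso to a solution.* Take a linear lasso of length $K$. Let $\Omega=\mathbb T\times\mathbb Z$, ordered lexicographically. The translations by the $d$ delays and the map $f_T$, acting on the first component, are $n$ commuting increasing bijections of $\Omega$.

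Represent step $i<K$ by $(t_i,i-i^*)$, where $i^*<K$ is the last step with $t_{i^*}=t_i$. This representation is strictly increasing in $i$. A step that sends or receives is open, so it is represented by $(t_i,0)$. Let $V$ be the set of representatives, and place its $N$ segments in the slots by Lemma 11. Give the variables the corresponding values of the lasso. Conditions (a)–(e) hold, and it remains to satisfy (8).

In each equation of (d) and (e), pair off the present cells that cancel each other. For a block $H$ of level $1\le j\le h$, fill $A_H$ and $B_H$ with those positive and negative cells of its slots whose partners lie outside $H$. Then $A_H-B_H$ is the total contribution of the slots of $H$, so (8) holds. We check that the lists are long enough.

- In (d), partners belong to successive segments, apart from the two cells paired with the root. If a segment has a neighbor outside $H$, all of its elements are exposed. So each list needs at most $30\cdot2^{-j}\mu_j+1\le31\cdot2^{-j}\mu_j$ cells.
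- In (e), partners belong to open steps $i,i'$ such that one of $t_i+a$ and $f_T(t_i)$ equals one of $t_{i'}$ and $f_T(t_{i'})+a$. In all four cases, one of $t_i,t_{i'}$ is the image of the other under $+a$ or under $f_T$. So the two steps are linked. Each step has two cells of each sign, so each list needs at most $30\cdot2^{-j}\mu_j\cdot2n$ cells.

*Size.* Conditions (a)–(c) and the definitions of the cells of the slots have size $O(K|\mathcal S|)$.

Consider one equation, with cells of width $w$. For a block of level $j$ with $N_H\le\mu_j$ slots, (8) involves $O(2^{-j}N_H\gamma)$ cells. As $\gamma\le2n$, the logarithm of this number is $O(nj)$. The blocks of each level partition the $N$ slots. By Lemma 9, the equation therefore costs
$$O\Big(\sum_{j\ge1}w\,2^{-j}N\gamma\,nj\Big)=O(w\gamma K).$$
For (d) we have $w=O(|\mathcal S|)$ and $\gamma=1$, which gives $O(K|\mathcal S|)$. For each line we have $w=O(1)$ and $\gamma=2n\le4d$, which gives $O(Kd)$. Since $K<4k$, the total size is $O(k(|\mathcal S|+\lambda d))$. ∎
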